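# VC Theory for Markov Chains Based on Hypercontractivity

Claude

*Autonomous unpublished manuscript*

## Abstract

We give uniform convergence guarantees for VC classes when the sample is one trajectory of a hypercontractive Markov chain, such as a sampled diffusion satisfying a log-Sobolev inequality. For VC dimension $d$ and $m$ observations, the deviation is at most of order $\sqrt{\rho d/m}+\tau d^3\log(2d)/m$, where $\rho$ is the relaxation time and $\tau$ the hypercontractive time. The leading term is optimal, and the bound does not depend on the state space. Earlier rates for general VC classes control dependence in total variation, which deteriorates with the dimension and can fail altogether for such chains. Our proof replaces symmetrization with a combinatorial argument based on the Erdős–Szekeres theorem.

We complement this guarantee with two converse results. First, the independent-sample bound fails at small sample sizes: even when $\rho=\tau=1$, uniform convergence can require $\Omega(d^2)$ observations. Second, a condition on the expansion of small sets guarantees uniform convergence if and only if the expansion is polynomial, in which case it implies hypercontractivity.

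## 1 Introduction

Many learning problems come with a single trajectory of a Markov chain in place of an independent sample. Examples are the output of Markov chain Monte Carlo, simulations of physical systems, and the data collected by a fixed policy in reinforcement learning.

In these problems the state space often has high or infinite dimension, and dependence is naturally measured by a functional inequality. A spectral gap or a log-Sobolev inequality is preserved under products, so it can hold with a dimension-free constant. For the average of one bounded function, a spectral gap already yields Bernstein's inequality (Lezaud, 1998; Paulin, 2015).

Learning requires bounds that hold uniformly over a hypothesis set. With independent data, symmetrization leads from one function to a VC class. With dependent data, that step has been made by controlling dependence in total variation. This includes the analysis of $\beta$-mixing processes (Nobel and Dembo, 1993; Yu, 1994; Arcones and Yu, 1994; Mohri and Rostamizadeh, 2008) and regeneration methods (Bertail and Portier, 2019). It also includes learning under Dobrushin's condition (Dagan et al., 2019), for which sharp rates were recently obtained (arXiv:2612.24970).

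Total variation, however, is not dimension-free. The Ornstein–Uhlenbeck process in $\mathbb R^D$ has the same log-Sobolev constant for every $D$, while its $\beta$-mixing time grows as $\log D$. In infinite dimension it is not $\beta$-mixing at all. Results that avoid total variation do not fill this gap. Adams and Nobel (2010) prove uniform convergence of VC classes for all stationary ergodic processes, but with no rate. Bracketing bounds (Andrews and Pollard, 1994) and sequential complexities (Rakhlin et al., 2015) give rates in terms of quantities that the VC dimension does not control. To our knowledge, it has remained open whether a log-Sobolev inequality implies any rate depending only on its constant and on the VC dimension.

This paper shows that it does. We prove uniform and relative deviation bounds for every VC class and every stationary hypercontractive chain, reversible or not. The leading term is that of an independent sample with one point per relaxation time. A uniform central limit theorem follows as well.

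We also examine the limits of these guarantees. The lower-order term contains a factor $d^2$, which comes from the Erdős–Szekeres theorem, and we construct a reversible chain for which this factor is attained. We then show that no weaker small-set expansion condition yields any rate.

Section 2 introduces our notation. Section 3 presents the learning bounds and compares them with earlier ones. Section 4 gives the two converse results. All proofs are in Appendix A.

## 2 Preliminaries

Let $(Z_t)_{t\in\mathbb Z}$ be a stationary Markov chain on a standard Borel space, with marginal distribution $\pi$. Its forward and backward operators are
$$Pf(z)=\mathbb E[f(Z_1)\mid Z_0=z],\qquad P^*f(z)=\mathbb E[f(Z_{-1})\mid Z_0=z].$$
The chain is *reversible* if $P=P^*$. We write $\pi f$ for the mean of $f$ and $\|f\|_p$ for its $L^p(\pi)$ norm. The letter $C$ denotes a universal constant whose value may change between occurrences.

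**Measures of dependence.** The *relaxation time* $\rho$ and the *hypercontractive time* $\tau$ are the smallest positive integers such that, for all $f\in L^2(\pi)$,
$$\|P^\rho f-\pi f\|_2\le \tfrac23\|f-\pi f\|_2,\qquad \|P^\tau f\|_4\le\|f\|_2 .$$
The chain is *hypercontractive* if $\tau<\infty$. We always have $\rho\le\tau$ (Lemma 6).

Suppose that a reversible Markov process with Dirichlet form $\mathcal E$ satisfies the log-Sobolev inequality $\mathrm{Ent}_\pi(f^2)\le\frac2\alpha\mathcal E(f,f)$. By the theorem of Gross (1975), the chain obtained by observing it at intervals of length $s$ satisfies
$$\tau\le\Big\lceil\frac{\log 3}{2\alpha s}\Big\rceil. \tag{1}$$

**Hypothesis sets.** Let $\mathcal H$ be a countable family of measurable $\{0,1\}$-valued functions with VC dimension at most $d$, where $d\ge1$. The distance between $h$ and $h'$ is $\pi\{h\ne h'\}$. A subset is *$\epsilon$-separated* if its pairwise distances exceed $\epsilon$.

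An integer $a\ge1$ is an *entropy exponent* of $\mathcal H$ if, for all $\epsilon\in(0,1]$, every $\epsilon$-separated subset has at most $(30/\epsilon)^a$ elements. Haussler (1995) bounds the size of such a subset by $e(d+1)(2e/\epsilon)^d$. Thus $a=d$ is always an entropy exponent. We keep the two parameters apart because they play different roles.

**Learning scenario.** The learner observes $S=(Z_1,\dots,Z_m)$. We view $h\in\mathcal H$ as the zero-one loss of a classifier, with generalization error and empirical error
$$R(h)=\pi h,\qquad \widehat R_S(h)=\frac1m\sum_{t=1}^m h(Z_t).$$
This covers the case where only the inputs form a hypercontractive chain and each label is drawn independently given its input. Appending such labels does not increase $\rho$ or $\tau$, since conditional expectation contracts every $L^p$ norm.

## 3 General learning bounds for hypercontractive chains

In this section the chain is hypercontractive, and $\mathcal H$ has VC dimension at most $d$ and entropy exponent $a$.

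Bernstein's inequality controls the errors on any fixed finite net of $\mathcal H$. The difficulty is that a hypothesis may differ from its net point on a set of tiny probability which nevertheless contains much of the trajectory. We first give a tool that rules this out.

### 3.1 Approximation by a fixed net

**Theorem 1.** *Assume that $\mathcal H$ is finite. Let $k=\tau\lceil\log_{3/2}(10a)\rceil$, $N\ge1$ and $0<\epsilon\le(6N)^{-16}$. There exist a deterministic subset $\mathcal H_0\subseteq\mathcal H$ with $|\mathcal H_0|\le\epsilon^{-2a}$ and a deterministic map $h\mapsto h_0\in\mathcal H_0$ with $\pi\{h\ne h_0\}\le2\epsilon$ such that, with probability at least $1-18N\epsilon^a$, every $h\in\mathcal H$ satisfies*
$$\big|\{1\le i\le N: h(Z_{ik})\ne h_0(Z_{ik})\}\big|\le 640\,a\,d^2 .$$

The proof, in Appendices A.2 and A.3, arranges $\mathcal H$ in a tree of nets with radii $\epsilon,\epsilon^2,\epsilon^4,\dots$. Hypercontractivity shows that each level of the tree affects only $O(a)$ sample points. The number of levels is unbounded, so these estimates cannot simply be summed.

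Instead, we assign to each disagreement point an interval of levels over which its label changes. If some points have disjoint intervals, ordered monotonically in time, then $\mathcal H$ shatters them. By the Erdős–Szekeres theorem, at most $d^2$ of the intervals can therefore be disjoint.

### 3.2 Generalization bounds

The following is our main guarantee.

**Theorem 2.** *Let $m\ge\rho$ and $\delta\in(0,1)$. With probability at least $1-\delta$, both inequalities below hold for all $h\in\mathcal H$:*
$$|R(h)-\widehat R_S(h)|\le C\sqrt{\frac{\rho\,(a+\log\frac1\delta)}{m}}+C\,\frac{\tau\,a\,d^2\log(2a)}{m}, \tag{2}$$
$$|R(h)-\widehat R_S(h)|\le C\sqrt{R(h)\,\eta}+C\eta+C\,\frac{\tau\,a\,d^2\log(2a)}{m}, \tag{3}$$
*where $\eta=\frac\rho m\big(a\log\frac{6m}{\rho}+\log\frac2\delta\big)$.*

The proof is given in Appendix A.4. Taking $a=d$ shows that, for any VC class, empirical risk minimization has excess error at most $\varepsilon$ with probability at least $1-\delta$ once
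$$m\ge C\,\frac{\rho\,(d+\log\frac1\delta)}{\varepsilon^2}+C\,\frac{\tau\,d^3\log(2d)}{\varepsilon}.$$
Inequality (3) gives a rate of order $(\log m)/m$ in the realizable case. If the chain starts from a distribution bounded by $B\pi$, the theorem holds with $\delta/B$ in place of $\delta$ in the bounds.

The first term of (2) cannot be improved. Consider the chain on $2d$ states that jumps to a uniform state with probability $1/r$ and otherwise stays in place, where $r$ is a positive integer. It has $\rho\le r$. The frequency of each state is asymptotically normal with variance $(2r-1)(2d-1)/(4d^2m)$. For the class of all subsets of $d$ fixed states, the expected uniform deviation is thus of order $\sqrt{rd/m}$ for large $m$.

The same proof gives a uniform central limit theorem. Arcones and Yu (1994) obtained such a theorem under a $\beta$-mixing assumption.

**Corollary 3.** *The process $\big(\sqrt m\,(\widehat R_S(h)-R(h))\big)_{h\in\mathcal H}$ converges weakly in $\ell^\infty(\mathcal H)$ to a tight centered Gaussian process.*

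### 3.3 Special cases and comparisons

**Langevin diffusions.** Let $\pi\propto e^{-V}$ on $\mathbb R^D$, with $\nabla^2V\succeq\alpha I$. The Langevin diffusion satisfies the log-Sobolev inequality with constant $\alpha$ (Bakry and Émery, 1985). By (1), Theorem 2 applies with no dependence on $D$ and with no regularity assumption on the decision boundaries.

**Chains that are not $\beta$-mixing.** Consider countably many independent stationary Ornstein–Uhlenbeck coordinates, observed at integer times. The correlation between $Z_0$ and $Z_t$, averaged over coordinates, is almost surely $e^{-t}$. For independent states it is almost surely $0$. Hence every $\beta$-mixing coefficient equals one, and bounds based on these coefficients are vacuous. On the other hand, (1) gives $\tau=1$.

**Finite state spaces.** For finite chains in continuous time, the log-Sobolev inequality bounds the mixing time by a multiple of $\alpha^{-1}\log\log(1/\pi_{\min})$, where $\pi_{\min}$ is the smallest stationary probability (Diaconis and Saloff-Coste, 1996). Combining this with the blocking technique of Yu (1994) gives guarantees that degrade with the size of the state space. Theorem 2 removes that dependence. The blocking bound can still be the better one for small $m$ when the mixing time is short.

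## 4 Lower bounds

### 4.1 A quadratic dependence on the VC dimension

One might expect a hypercontractive trajectory to behave like $m/\tau$ independent observations at every sample size. This is false.

**Theorem 4.** *For all $d,m\ge1$, there exist a finite reversible chain with $\rho=\tau=1$ and a class $\mathcal H$ with the following properties. The class contains the zero function, has VC dimension at most $d$, and has entropy exponent $2$. With probability at least $3/4$, some $h\in\mathcal H$ satisfies*
$$\widehat R_S(h)=0\qquad\text{and}\qquad R(h)\ge\min\Big\{\frac12,\ \frac{d^2}{200\,m}\Big\}.$$

For this chain and class, (3) gives $R(h)=O((d^2+\log m)/m)$ at constant confidence whenever $\widehat R_S(h)=0$. The factor $d^2$ in Theorem 2 is therefore optimal.

When $m=\lfloor d^2/100\rfloor$, an empirical risk minimizer can have error $1/2$, although the Rademacher complexity of $\mathcal H$ is $O(m^{-1/4})$ on every sample. In particular, no symmetrization inequality with a constant depending only on $\tau$ can hold.

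In the construction (Appendix A.5), two observations jointly determine every smaller observation made between them. The use of ever larger shares to encode smaller ones resembles evolving secret sharing (Komargodski et al., 2016).

### 4.2 Necessity of polynomial expansion

Between a spectral gap and hypercontractivity lies a range of conditions requiring better contraction for functions with small support. They are similar to the spectral profile of Goel et al. (2006). For a non-decreasing function $\psi\colon(0,1]\to(0,2/3]$, let $\mathcal M_\psi$ be the set of stationary reversible chains such that
$$\|Pf-\pi f\|_2\le\psi\big(\pi\{f\ne0\}\big)\,\|f\|_2\qquad\text{for all non-zero } f\in L^2(\pi).$$
A constant $\psi$ expresses a spectral gap. Let $U_{\psi,d}(m)$ be the supremum of $\mathbb E\sup_{h\in\mathcal H}|R(h)-\widehat R_S(h)|$ over chains in $\mathcal M_\psi$ and classes of VC dimension at most $d$.

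**Theorem 5.** *Let $d\ge2$.*

1. *If $\psi(u)\le Bu^c$ for some $B,c>0$ and all $u$, then $\tau$ is bounded on $\mathcal M_\psi$ by a constant $\tau_0(B,c)$, and*
$$U_{\psi,d}(m)\le C\sqrt{d/m}+C\tau_0\,d^3\log(2d)/m .$$
2. *Otherwise, $U_{\psi,d}(m)=1$ for every $m$.*

The proof is given in Appendix A.6. The chains used for the second statement have $\rho=1$ and $\tau=O(m)$, and the classes have $d=2$. Thus, the linear dependence on $\tau$ in Theorem 2 is also necessary.

## 5 Conclusion

We showed that hypercontractivity, and hence a log-Sobolev inequality, gives uniform convergence over every VC class, with an optimal leading term and no dependence on the state space. Among small-set expansion conditions, polynomial expansion is exactly what is needed.

For a bounded entropy exponent, the lower-order term has the optimal dependence on each of $d$ and $\tau$. We have not determined its joint dependence on $a$ and $d$. For constant $\tau$ and small constant accuracy, the worst-case sample size required for uniform convergence lies between the orders $d^2$ and $d^3\log d$.

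## References

- T. Adams and A. Nobel. Uniform convergence of Vapnik–Chervonenkis classes under ergodic sampling. *Annals of Probability*, 2010.
- D. Andrews and D. Pollard. An introduction to functional central limit theorems for dependent stochastic processes. *International Statistical Review*, 1994.
- M. Arcones and B. Yu. Central limit theorems for empirical and U-processes of stationary mixing sequences. *Journal of Theoretical Probability*, 1994.
- D. Bakry and M. Émery. Diffusions hypercontractives. *Séminaire de Probabilités XIX*, 1985.
- P. Bertail and F. Portier. Rademacher complexity for Markov chains: applications to kernel smoothing and Metropolis–Hastings. *Bernoulli*, 2019.
- A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Annales de l'Institut Fourier*, 1970.
- Y. Dagan, C. Daskalakis, N. Dikkala, and S. Jayanti. Learning from weakly dependent data under Dobrushin's condition. *COLT*, 2019.
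- P. Diaconis and L. Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. *Annals of Applied Probability*, 1996.
- P. Erdős and G. Szekeres. A combinatorial problem in geometry. *Compositio Mathematica*, 1935.
- J. Glimm. Boson fields with nonlinear self-interaction in two dimensions. *Communications in Mathematical Physics*, 1968.
- S. Goel, R. Montenegro, and P. Tetali. Mixing time bounds via the spectral profile. *Electronic Journal of Probability*, 2006.
- M. Gordin and B. Lifšic. The central limit theorem for stationary Markov processes. *Soviet Mathematics Doklady*, 1978.
- L. Gross. Logarithmic Sobolev inequalities. *American Journal of Mathematics*, 1975.
- D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory A*, 1995.
- I. Komargodski, M. Naor, and E. Yogev. How to share a secret, infinitely. *TCC*, 2016.
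- P. Lezaud. Chernoff-type bound for finite Markov chains. *Annals of Applied Probability*, 1998.
- A. Lubotzky, R. Phillips, and P. Sarnak. Ramanujan graphs. *Combinatorica*, 1988.
- M. Mohri and A. Rostamizadeh. Rademacher complexity bounds for non-i.i.d. processes. *NIPS*, 2008.
- A. Nobel and A. Dembo. A note on uniform laws of averages for dependent processes. *Statistics and Probability Letters*, 1993.
- D. Paulin. Concentration inequalities for Markov chains by Marton couplings and spectral methods. *Electronic Journal of Probability*, 2015.
- A. Rakhlin, K. Sridharan, and A. Tewari. Sequential complexities and uniform martingale laws of large numbers. *Probability Theory and Related Fields*, 2015.
- *Uniform convergence and optimal agnostic learning under Dobrushin dependence.* arXiv:2612.24970, 2026.
- A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes.* Springer, 1996.
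- B. Yu. Rates of convergence for empirical processes of stationary mixing sequences. *Annals of Probability*, 1994.

## A Proofs

Appendix A.1 collects standard facts about Markov operators. Appendix A.2 contains the combinatorial lemma, from which Appendix A.3 derives Theorem 1. Appendix A.4 proves the generalization bounds, and Appendices A.5 and A.6 prove the converse results.

### A.1 Markov operator lemmas

Both lemmas in this section are standard. We prove them in the form needed here. The last part of Lemma 6 is the argument of Glimm (1968).

For a Markov operator $K$ and $s\ge1$, Jensen's inequality gives $|Kf|^s\le K|f|^s$. Consequently,
$$\|K\|_{sp\to sq}\le\|K\|_{p\to q}^{1/s}. \tag{4}$$

**Lemma 6.**

1. *$\rho\le\tau$.*
2. *For every integer $l\ge0$, both $P^{l\tau}$ and $(P^*)^{l\tau}$ are contractions from $L^2$ to $L^{2(3/2)^l}$.*
3. *If $\|P^tg\|_4\le\frac12\|g\|_2$ for all $g$ with $\pi g=0$, then $\tau\le t$.*

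*Proof.* Let $g$ be bounded with mean zero. Expanding $\|1+sP^\tau g\|_4^4\le\|1+sg\|_2^4$ to second order in $s$ gives $3\|P^\tau g\|_2^2\le\|g\|_2^2$. Since $1/\sqrt3<2/3$, the first statement follows by density.

We have $\|P^\tau\|_{2\to4}\le1$ and, by duality, $\|(P^*)^\tau\|_{4/3\to2}\le1$. By (4), both operators are contractions from $L^p$ to $L^{3p/2}$ for all $p\ge2$. Iterating proves the second statement.

For the third, write $f=c+g$ with $c=\pi f$, and let $G=P^tg$. Using $\pi G=0$ and $4|c||G|^3\le2c^2G^2+2G^4$, we obtain
$$\|c+G\|_4^4\le c^4+8c^2\|G\|_4^2+3\|G\|_4^4\le(c^2+\|g\|_2^2)^2=\|f\|_2^4. \qquad\square$$

Write $\Delta(g)=\frac1m\sum_{t=1}^m g(Z_t)-\pi g$.

**Lemma 7.** *If $|g|\le1$ and $\pi g^2\le v$, then for any $x>0$, with probability at least $1-2e^{-x}$,*
$$|\Delta(g)|\le11\sqrt{\rho vx/m}+12\rho x/m .$$

*Proof.* Let $Q=P^\rho$, and let $f$ satisfy $\pi f=0$ and $|f|\le1/6$. Put $\sigma=\|f\|_2$. Then $\pi e^{2f}\le1+4\sigma^2$, $|e^{2f}-1|\le4|f|$, and $\frac49e^{2f}\le\frac23$. For a constant $c$ and a mean-zero function $w$, it follows that
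$$\|e^fQ(c+w)\|_2^2\le c^2(1+4\sigma^2)+8|c|\sigma\|w\|_2+\tfrac23\|w\|_2^2\le c^2(1+52\sigma^2)+\|w\|_2^2 .$$
The operator $e^fQ$ therefore has norm at most $e^{30\sigma^2}$ on $L^2$. Hence
$$\mathbb E\exp\Big(\sum_{i=1}^nf(Z_{i\rho})\Big)=\pi\big[(e^fQ)^n1\big]\le e^{30n\sigma^2}.$$
Apply this to $f=\lambda\rho\,(g-\pi g)$ on each residue class modulo $\rho$. Hölder's inequality gives
$$\mathbb E\,e^{\lambda m\Delta(g)}\le e^{30\rho m\lambda^2v}\qquad\text{for }|\lambda|\le1/(12\rho).$$
The claim follows from Markov's inequality with $|\lambda|=\min\{\sqrt{x/(30\rho mv)},\,1/(12\rho)\}$. $\square$

### A.2 Shattering lemma

This section is deterministic. Let $\mathcal H$ be a finite class of VC dimension at most $d$, listed in a fixed order. Suppose that we are given subsets $\mathcal H_0,\dots,\mathcal H_J$ with $\mathcal H_J=\mathcal H$, and for each element of $\mathcal H_{j+1}$ a *parent* in $\mathcal H_j$.

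Each $h\in\mathcal H$ then has ancestors $h_J=h,h_{J-1},\dots,h_0$. The *cell* of $g\in\mathcal H_j$ is
$$\mathcal C_j(g)=\{h\in\mathcal H:h_j=g\}.$$
For a fixed $h$, the cells $\mathcal C_j(h_j)$ contain $h$ and shrink as $j$ increases.

Fix points $x_1,\dots,x_N$. A subclass *shatters* $T\subseteq\{1,\dots,N\}$ if it realizes all $2^{|T|}$ labelings of $(x_i)_{i\in T}$. In particular, every non-empty subclass shatters the empty set.

If $\mathcal C_j(g)$ shatters $T$, let the *witness family* $W_j(g,T)$ consist of the first member of $\mathcal C_j(g)$ realizing each labeling. Otherwise, let $W_j(g,T)$ be empty. This family depends on the points only through $(x_i)_{i\in T}$.

We say that an index $i$:

- *flips* for $g\in\mathcal H_{j+1}$ if $g$ and its parent differ at $x_i$;
- is *right-unstable* for $(j,g)$, where $g\in\mathcal H_j$, if $w(x_i)\ne g(x_i)$ for some $T\subseteq\{i+1,\dots,N\}$ with $|T|\le d$ and some $w\in W_j(g,T)$;
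- is *left-unstable* for $(j,g)$ if the same holds with $T\subseteq\{1,\dots,i-1\}$.

For a fixed $h$, we say that $i$ *flips at level $j$* if it flips for $h_{j+1}$. It is *unstable at level $j$* if it is left- or right-unstable for $(j,h_j)$, and *stable* otherwise.

**Lemma 8.** *Fix $h\in\mathcal H$, a level $j_0<J$ and a positive integer $M$. Suppose that at every level $j\ge j_0$, at most $M$ indices flip and at most $2M$ are unstable. Then $h(x_i)\ne h_{j_0}(x_i)$ for at most $2M+5Md^2$ indices $i$.*

*Proof.* Let $V$ be the set of indices $i$ that are stable at level $j_0$ and satisfy $h(x_i)\ne h_{j_0}(x_i)$. It suffices to show that $|V|\le5Md^2$.

Every index is stable at level $J$, since $\mathcal C_J(h)=\{h\}$. Thus, for each $i\in V$, there are levels $j_0\le u_i<v_i\le J$ such that $i$ is stable at $u_i$ and $v_i$, unstable at all levels strictly between them, and
$$h_{u_i}(x_i)\ne h_{v_i}(x_i). \tag{5}$$
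Let $I_i=\{u_i,\dots,v_i-1\}$.

If $j\in I_i$, then $i$ is unstable at level $j$, is unstable at level $j+1$, or flips at level $j$. Indeed, if it is stable at both levels, then $u_i=j$ and $v_i=j+1$. Hence each level lies in at most $5M$ of the intervals $I_i$. Greedy coloring in order of left endpoints partitions $V$ into at most $5M$ groups, each with pairwise disjoint intervals.

Suppose that some group has more than $d^2$ indices. By the theorem of Erdős and Szekeres (1935), any sequence of $d^2+1$ distinct numbers has a monotone subsequence of length $d+1$. We therefore find a monotone sequence of indices $i_1,\dots,i_{d+1}$ with
$$v_{i_s}\le u_{i_{s+1}}\qquad(1\le s\le d).$$
Assume that $i_1<\dots<i_{d+1}$. The decreasing case is identical, with left and right exchanged.

We prove by downward induction on $s$ that the cell of $h$ at level $u_{i_s}$ shatters $\{i_s,\dots,i_{d+1}\}$. Write $i=i_s$, $u=u_i$, $v=v_i$ and $T=\{i_{s+1},\dots,i_{d+1}\}$, so that $|T|\le d$.

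Both $\mathcal C_u(h_u)$ and $\mathcal C_v(h_v)$ shatter $T$. This is clear if $T$ is empty. Otherwise, both contain the cell of $h$ at level $u_{i_{s+1}}$, and the induction hypothesis applies.

By stability, every member of $W_u(h_u,T)$ takes the value $h_u(x_i)$ at $x_i$, and every member of $W_v(h_v,T)$ takes the value $h_v(x_i)$. These values differ by (5). Both families shatter $T$ and lie in $\mathcal C_u(h_u)$. Hence $\mathcal C_u(h_u)$ shatters $T\cup\{i\}$, which completes the induction.

The case $s=1$ gives $d+1$ shattered points, a contradiction. So each group has at most $d^2$ indices, and $|V|\le5Md^2$. $\square$

### A.3 Approximation by a fixed net

*Proof of Theorem 1.* Functions that agree $\pi$-almost everywhere agree on the sample almost surely. We may therefore assume that distinct members of $\mathcal H$ are at positive distance.

**The tree.** Put $\epsilon_j=\epsilon^{2^j}$, $j_0=\lceil\log_2d\rceil$ and $M=80a$. Let $\mathcal H_j$ be a maximal $\epsilon_j$-separated subset of $\mathcal H$, and choose $J>j_0$ with $\mathcal H_J=\mathcal H$. Assign to each $g\in\mathcal H_{j+1}$ a parent in $\mathcal H_j$ at distance at most $\epsilon_j$. Since $\epsilon\le1/30$, we have
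$$|\mathcal H_j|\le\epsilon_j^{-2a},\qquad|\mathcal H_{j+1}|\le\epsilon_j^{-4a},\qquad\pi\{h\ne h_0\}\le\sum_j\epsilon_j\le2\epsilon .$$
Call the set on which $g\in\mathcal H_{j+1}$ differs from its parent a *link of level $j$*.

**Good states.** A state $z$ is *good* if, for every $j<J$ and every link $D$ of level $j$,
$$P^k1_D(z)\le\epsilon_j^{1/4}\qquad\text{and}\qquad(P^*)^k1_D(z)\le\epsilon_j^{1/4}.$$
By Lemma 6 and the choice of $k$, both functions have $L^{20a}$ norm at most $\epsilon_j^{1/2}$. By Markov's inequality, each condition fails on a set of probability at most $\epsilon_j^{5a}$. Therefore,
$$\pi\{z\text{ is not good}\}\le\sum_j2\epsilon_j^{-4a}\epsilon_j^{5a}\le4\epsilon^a. \tag{6}$$
If $w\in\mathcal C_j(g)$, then $\{w\ne g\}$ is covered by one link from each of the levels $j,\dots,J-1$. For a good state $z$, this gives
$$\max\big\{P^k1_{w\ne g}(z),\,(P^*)^k1_{w\ne g}(z)\big\}\le\sum_{l\ge j}\epsilon_l^{1/4}\le2\epsilon_j^{1/4}. \tag{7}$$

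**Counting unstable indices and flips.** Let $X_i=Z_{ik}$ for $0\le i\le N+1$, and use the definitions of Appendix A.2 with the points $X_1,\dots,X_N$.

Fix $j\ge j_0$ and $g\in\mathcal H_j$. Let $E_i$ be the event that $X_{i+1}$ is good and $i$ is right-unstable for $(j,g)$. This event is determined by $X_i,\dots,X_{N+1}$.

Condition on $X_{i+1},\dots,X_{N+1}$. All the families $W_j(g,T)$ with $T\subseteq\{i+1,\dots,N\}$ are then fixed. Those with $|T|\le d$ contain at most $\sum_{s\le d}\binom Ns2^s\le(2N+1)^d$ functions in total. The reversed chain is Markov, so the conditional distribution of $X_i$ is $(P^*)^k(X_{i+1},\cdot)$. By (7),
$$\Pr[E_i\mid X_{i+1},\dots,X_{N+1}]\le2(2N+1)^d\epsilon_j^{1/4}\le\epsilon_j^{1/8}.$$
The last inequality holds because $j\ge j_0$ implies $\epsilon_j^{1/8}\le\epsilon^{d/8}\le(6N)^{-2d}$.

By successive conditioning, any $M$ specified events $E_i$ occur together with probability at most $\epsilon_j^{M/8}$. Since $N\le\epsilon_j^{-1/16}$,
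$$\Pr[\text{at least }M\text{ of the }E_i\text{ occur}]\le N^M\epsilon_j^{M/8}\le\epsilon_j^{M/16}=\epsilon_j^{5a}. \tag{8}$$

Conditioning on the past instead gives (8) for the events that $X_{i-1}$ is good and $i$ is left-unstable for $(j,g)$. For every $0\le j<J$ and $g\in\mathcal H_{j+1}$, the bound (8) also holds for the events that $X_{i-1}$ is good and $i$ flips for $g$, whose conditional probabilities are at most $\epsilon_j^{1/4}$.

Take a union bound over the three types of events, all levels $j$, and the at most $\epsilon_j^{-4a}$ choices of $g$. Apply (6) to $X_0,\dots,X_{N+1}$. The total failure probability is at most
$$3\sum_j\epsilon_j^a+4(N+2)\epsilon^a\le18N\epsilon^a .$$

**Conclusion.** Outside this failure event, every $h$ has at most $M$ flips at each level, and at most $2M$ unstable indices at each level $j\ge j_0$. Thus $h_0$ and $h_{j_0}$ differ at no more than $Mj_0$ indices. By Lemma 8 and $j_0\le d$, the number of indices at which $h$ and $h_0$ differ is at most
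$$M(j_0+2+5d^2)\le8Md^2=640\,a\,d^2. \qquad\square$$

### A.4 Generalization bounds

*Proof of Theorem 2.* Let $k$ be as in Theorem 1, and put
$$\kappa=\frac{\rho\,(a+\log\frac1\delta)}m,\qquad b=\frac{\tau ad^2\log(2a)}m .$$
Note that $\kappa\le\eta$. If $m<k$ or $\kappa>1$, both inequalities are trivial for a large enough $C$, so assume otherwise.

It suffices to prove the bounds for $h$ in an arbitrary finite subclass of $\mathcal H$. The general case follows by letting the subclass increase to $\mathcal H$.

**Reduction to a net.** Apply Theorem 1 to the subclass, with
$$N=\lceil m/k\rceil,\qquad\epsilon=\Big(\frac{\rho}{6m}\Big)^{16}\Big(\frac\delta2\Big)^{1/a}.$$
Since $k\ge2\rho$, we have $N\le m/\rho$, so this choice is admissible. Moreover, $\log|\mathcal H_0|\le32m\eta/\rho$.

Split $\{1,\dots,m\}$ into residue classes modulo $k$. By stationarity, the conclusion of Theorem 1 fails on a given class with probability at most $18N\epsilon^a\le\rho\delta/(2m)$. The expected number of times belonging to failing classes is thus at most $\rho\delta/2$. With probability at least $1-\delta/2$, this number is at most $\rho$. In that case, for all $h$,
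$$|\Delta(h-h_0)|\le\frac{640\,kad^2+\rho}{m}+2\epsilon\le Cb. \tag{9}$$

**Relative deviations.** We have $R(h_0)\le R(h)+\eta$. By Lemma 7 and a union bound over $\mathcal H_0$, with probability at least $1-\delta/6$, all $h$ satisfy
$$|\Delta(h_0)|\le C\sqrt{R(h)\eta}+C\eta .$$
Together with (9), this proves (3).

**Chaining.** For $i\ge0$, let $\mathcal G_i$ be a maximal $4^{-i}$-separated subset of the whole class $\mathcal H$. Let $g_i=g_i(h)$ be a nearest point to $h$ in $\mathcal G_i$, and put $g_{-1}=0$. Let $I\ge0$ be the smallest integer with $4^{-I}\le\kappa$.

The increment $g_i-g_{i-1}$ has second moment at most $5\cdot4^{-i}$ and ranges over at most $e^{Ca(i+1)}$ functions. Apply Lemma 7 with $x$ a large constant multiple of $(i+1)(a+\log\frac1\delta)$. With probability at least $1-\delta/6$, for all $h$ and $0\le i\le I$,
$$|\Delta(g_i-g_{i-1})|\le C2^{-i}\sqrt{(i+1)\kappa}+C(i+1)\kappa .$$

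The function $h_0-g_I$ has second moment at most $\kappa+2\epsilon\le2\eta$. It ranges over at most $|\mathcal H_0||\mathcal G_I|\le e^{Cm\eta/\rho}$ functions. By Lemma 7, with probability at least $1-\delta/6$, we have $|\Delta(h_0-g_I)|\le C\eta$ for all $h$.

Adding these bounds to (9) gives, for all $h$ and $-1\le i_0\le I$,
$$|\Delta(h-g_{i_0})|\le C\sqrt\kappa\sum_{i>i_0}2^{-i}\sqrt{i+1}+C\kappa(I+1)^2+C\eta+Cb. \tag{10}$$
Finally, $\kappa(I+1)^2\le C\sqrt\kappa$, and
$$\eta=\frac{\rho a}m\log\frac{6m}{\rho a}+\frac{\rho a\log a}m+\frac\rho m\log\frac2\delta\le C\sqrt\kappa+b .$$
Thus (10) with $i_0=-1$ proves (2). The failure probabilities add up to at most $\delta$. $\square$

*Proof of Corollary 3.* Since $\rho<\infty$, the chain is ergodic, and every bounded mean-zero $f$ can be written as $g-Pg$ with $g=\sum_{t\ge0}P^tf\in L^2$. The central limit theorem holds for all such $f$ (Gordin and Lifšic, 1978). The Cramér–Wold device then gives Gaussian finite-dimensional limits.

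Inequality (10) extends to all of $\mathcal H$, because the maps $g_i$ do not depend on the finite subclass. They do not depend on $m$ either. Fix $\delta$ and multiply (10) by $\sqrt m$. The last three terms tend to zero as $m\to\infty$. The first is independent of $m$ and tends to zero as $i_0\to\infty$.

Hence the finite partitions of $\mathcal H$ according to the value of $g_{i_0}$ have asymptotically small oscillation. This gives asymptotic tightness and weak convergence (van der Vaart and Wellner, 1996, Theorems 1.5.6 and 1.5.4). $\square$

### A.5 The quadratic lower bound

*Proof of Theorem 4.* Let $J=10m^2$ and $p=\min\{1,d^2/(150m)\}$.

**States and observations.** A state is $z=(\ell,x^1,\dots,x^J)$, where $\ell\in\{0,\dots,J\}$ is its *level* and $x^j\in\Omega_j$. The sets are defined recursively by
$$O_{<j}=\bigcup_{1\le i<j}O_i,\qquad\Omega_j=\{\pm1\}^{O_{<j}\times\{1,\dots,n_j\}},\qquad O_j=\{j\}\times\Omega_1\times\dots\times\Omega_j ,$$
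with integers $n_j\ge2$ chosen below. In particular, $\Omega_1$ and $O_1$ are singletons.

The *observation* of $z$ is $o(z)=(\ell,x^1,\dots,x^\ell)\in O_\ell$ if $\ell\ge1$, and a dummy symbol if $\ell=0$. Thus the array $x^j$ has one row of $n_j$ bits for each possible observation of level less than $j$.

Under $\pi$, the level and all bits are independent, and the bits are uniform. The level equals $0$ with probability $1-p$, and each of $1,\dots,J$ with probability $p/J$.

**The chain.** Define two kernels.

- $E$ redraws the row indexed by $o(z)$ in every array $x^j$ with $j>\ell$. It does nothing if $\ell=0$.
- $K$ redraws the level. Independently for each bit, it keeps the bit with probability $1/2$ and redraws it otherwise.

The kernel $E$ leaves $o(z)$ unchanged, so it is a conditional expectation under $\pi$. It is therefore self-adjoint and contracts every $L^p$ norm. The kernel $K$ is also self-adjoint. By the theorem of Bonami (1970), the noise operator on the uniform cube is a contraction from $L^2$ to $L^4$ when its correlation is at most $1/\sqrt3$. Hence $\|K\|_{2\to4}\le1$.

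The chain $P=EKE$ is thus reversible with $\tau=1$. By Lemma 6, it also has $\rho=1$.

**Decoding.** For $x,x'\in\Omega_j$, define
$$D_j(x,x')=\Big\{o\in O_{<j}:\frac1{n_j}\sum_{i=1}^{n_j}x_{o,i}\,x'_{o,i}<2^{-m}\Big\}.$$
This set is symmetric in $x$ and $x'$. Call a trajectory $(z_1,\dots,z_m)$ *faithful* if, for all $j$ and all $s<s'$,
$$D_j(x_s^j,x_{s'}^j)=O_{<j}\cap\{o(z_t):s\le t\le s'\}. \tag{11}$$

Fix $j$. The level and the arrays $x^1,\dots,x^{j-1}$ evolve without reference to the other arrays. Their trajectory determines when $E$ redraws each row of $x^j$. Condition on that trajectory.

For a fixed row $o$ and times $s<s'$, the $n_j$ products in the definition of $D_j$ are then independent. Their mean is $0$ if $o\in\{o(Z_s),\dots,o(Z_{s'})\}$, and $2^{s-s'}\ge2^{1-m}$ otherwise. By Hoeffding's inequality, (11) fails for this $j$ with probability at most
$$m^2\,|O_{<j}|\exp(-n_j4^{-m}/2).$$
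The set $O_{<j}$ depends only on $n_1,\dots,n_{j-1}$. We can therefore choose the $n_j$ successively so that this probability is at most $1/(10J)$. Then $S$ is faithful with probability at least $9/10$.

**Valleys.** Call a time *active* if its level is non-zero. A *valley* is a triple of active times $s<t<s'$ with $\ell_t<\min\{\ell_s,\ell_{s'}\}$. A trajectory is *regular* if its active times have distinct levels and every set of $d$ active times contains a valley.

A non-zero level is repeated with probability at most $\binom m2/J\le1/20$. A permutation with no valley first increases and then decreases, so there are $2^{d-1}$ such permutations of length $d$. The probability that some $d$ active times have distinct levels and no valley is at most
$$\binom md\,p^d\,\frac{2^{d-1}}{d!}\le\Big(\frac{2e^2mp}{d^2}\Big)^d\le\frac1{10}.$$
Hence $S$ is faithful and regular with probability at least $3/4$.

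**The class.** For each faithful regular trajectory $\mathbf z$, let $h_{\mathbf z}(z)=1$ exactly when $z$ has non-zero level and $o(z)\notin\{o(z_1),\dots,o(z_m)\}$. Let $\mathcal H$ consist of these functions and the zero function.

Each observation of non-zero level has probability at most $p/J$. Thus, when $S$ is faithful and regular,
$$\widehat R_S(h_S)=0,\qquad R(h_S)\ge p\,(1-m/J)\ge\frac{9p}{10}\ge\min\Big\{\frac12,\frac{d^2}{200m}\Big\}.$$

**VC dimension.** Suppose that the functions $h_{\mathbf z}$ shatter $d$ states. These states must have non-zero levels and distinct observations. Some $h_{\mathbf z}$ vanishes on all of them, so their observations occur at $d$ active times of $\mathbf z$. By regularity, three of these times form a valley $s<t<s'$.

Let $j=\min\{\ell_s,\ell_{s'}\}$. By (11), $o(z_t)\in D_j(x^j_s,x^j_{s'})$. The arrays $x^j_s$ and $x^j_{s'}$ are parts of the observations $o(z_s)$ and $o(z_{s'})$. By (11) again, every faithful trajectory that visits these two observations, in either order, also visits $o(z_t)$.

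The labeling $(0,1,0)$ of the three states is therefore impossible, a contradiction. So the functions $h_{\mathbf z}$ have VC dimension at most $d-1$. Adding one function increases the VC dimension by at most one.

**Entropy exponent.** Fix $\epsilon\in(0,1]$. Let $j$ be the first level with $|O_j|\ge2/\epsilon$, or $j=J+1$ if there is none. Then $j\ge2$.

A regular trajectory visits at most one observation of each level $i\ge1$, and that observation has probability $p/(J|O_i|)$. Hence two regular trajectories that visit the same observations in $O_{<j}$ give functions at distance at most $\sum_{i\ge j}2/(J|O_i|)\le\epsilon$.

Since $n_i\ge2$, we have $|O_i|\ge4^{|O_{i-1}|}\ge(|O_{i-1}|+1)^2$ for $i\ge2$. An $\epsilon$-separated subset of $\mathcal H$ thus has size at most
$$1+\prod_{i<j}(|O_i|+1)\le1+(|O_{j-1}|+1)^2\le1+(3/\epsilon)^2\le(30/\epsilon)^2. \qquad\square$$

### A.6 Necessity of polynomial expansion

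*Proof of Theorem 5.*

**Polynomial expansion.** Assume that $\psi(u)\le Bu^c$. Consider a chain in $\mathcal M_\psi$, and write $Qf=Pf-\pi f$. We have $\rho=1$, and $\|Q1_A\|_2\le B\pi(A)^{1/2+c}$ for every set $A$.

Choose $p\in(1,2)$ with $p(1/2+c)>1$. If $\|f\|_p\le1$, integrating over the level sets of $f$ gives
$$\|Qf\|_2\le2B\int_0^\infty\min\{1,s^{-p}\}^{1/2+c}\,ds=:B_1<\infty .$$
Let $q>2$ be the conjugate exponent of $p$. By reversibility and duality, $\|P\|_{2\to q}\le B_1+1$. Iterating with (4) gives $\|P^t\|_{2\to4}\le B_2$, where $t$ and $B_2$ depend only on $B$ and $c$.

For mean-zero $g$, it follows that $\|P^{t+l}g\|_4\le B_2(2/3)^l\|g\|_2$. By Lemma 6, $\tau$ is bounded by a constant $\tau_0(B,c)$. Integrating the tail bound (2), with $a=d$, proves the first statement.

**Slower expansion.** Now assume that no such $B$ and $c$ exist. Then, for every $c>0$, there are arbitrarily small $u$ with $\psi(u)\ge u^c$.

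We use the graphs of Lubotzky et al. (1988). For each prime $q\equiv1\pmod{20}$, there is a $6$-regular graph on $n=q(q^2-1)/2$ vertices with girth at least $2\log_5q\ge\frac23\log_5n$. Its random walk operator $K$ has norm at most $\sqrt5/3$ on mean-zero functions. By the prime number theorem for arithmetic progressions, for all small $u$ we can choose $q$ with $u^{-1/2}\le n\le u^{-1}$.

Fix $m$, and put
$$r=\big\lfloor\tfrac1{10}\log_5n\big\rfloor,\qquad s=\lfloor r/m\rfloor,\qquad P=K^s .$$
There is a universal $c_0>0$ such that, for all sufficiently small $u$, the norm of $P$ on mean-zero functions is at most
$$(\sqrt5/3)^s\le u^{c_0/m}.$$
Choose $u$ arbitrarily small with $\psi(u)\ge u^{c_0/m}$. Every non-empty set of vertices has probability at least $1/n\ge u$, and $\psi$ is non-decreasing. Hence the chain belongs to $\mathcal M_\psi$.

Let $\mathcal H$ consist of the indicators of balls of radius $r$. The ball centered at $Z_1$ contains the whole sample, and its probability is at most $2\cdot5^r/n\le2n^{-9/10}$. The uniform deviation therefore tends to $1$ as $u\to0$.

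It remains to check that $\mathcal H$ has VC dimension at most $2$. Suppose that three vertices lie in a ball of radius $r$ with center $v$. Every ball of radius $r$ containing one of them lies within distance $3r$ of $v$. For large $n$ the girth exceeds $6r+1$, so this neighborhood is a tree.

Let $w$ be the median of the three vertices in that tree. Name them $x,y,z$, with $x$ nearest to $w$. From any center, the path to at least one of $y$ and $z$ passes through $w$. Hence any ball containing both $y$ and $z$ also contains $x$, and the three vertices are not shattered. This proves that $U_{\psi,d}(m)=1$.

Finally, for mean-zero $g$ we have $\|P^tg\|_4\le\sqrt n\,u^{c_0t/m}\|g\|_2$. For small $u$, this is at most $\frac12\|g\|_2$ when $t=\lceil m/c_0\rceil$. By Lemma 6, these chains have $\tau=O(m)$, as stated in Section 4.2. $\square$
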